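# Exact Mesh-Transfer Duality for Norm-Constrained ReLU Fourier Neural Operators of Unrestricted Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for Fourier Neural Operators (FNOs) charge separately for discretization, aliasing and distribution shift. We compute the worst case exactly for ReLU networks with a bounded product of layer norms and unrestricted depth and width. The setting is any finite collection of finite meshes carrying orthonormal modes. The infimal norm product needed to interpolate data on these meshes equals the Lipschitz constant of the data along couplings that preserve every retained mode. This condition can be checked by linear programming. As a consequence, the discrepancy between compactly supported input laws on two meshes is exactly a multiple of one Wasserstein distance. In the continuum, FNOs with norm product at most one approximate every nonexpansive translation-equivariant operator on compact sets. For a plane-wave input, the worst-case aliasing error has order $h$ on a uniform grid. On $m$ random points in dimension at most three, with a fixed set of orthonormalized modes, it has order $m^{-1/4}$.

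## 1 Introduction

An FNO (Li et al., 2021) applies one set of weights on many meshes. Kawada (2026) bounds the cost of changing the mesh and the data law by four terms: statistical complexity, discretization, Wasserstein shift and aliasing. The bound assumes uniform periodic grids and Sobolev control of the hidden states. Its aliasing term is a supremum over the network class, estimated by adding one error per layer. That paper recommends constraining the layer norms, and leaves open both other geometries and the interaction between the terms.

We ask what such suprema equal. Given a norm budget, which outputs can one network produce on different meshes?

The answer uses couplings of two meshes under which the conditional expectation of each retained mode, in either direction, is a multiple of the same mode. We call them *spectral couplings*. They have two properties:

(i) along a spectral coupling, no network expands distances by more than its norm product;

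(ii) for ReLU networks of unrestricted size on finite meshes, there is no other obstruction.

The second property is the main result.

**Contributions.**

(C1) An exact formula for the norm product required to fit data on several finite meshes with a ReLU network (Theorem 1). It yields universality of FNOs for Lipschitz translation-equivariant operators with no loss in the Lipschitz constant (Corollary 2).

(C2) An identity expressing the discrepancy of this class, under a simultaneous change of mesh and input law, as one Wasserstein distance (Theorem 2). A two-channel finite-sample bound accompanies it (Corollary 3).

(C3) Mesh errors independent of depth and width on uniform grids, on manifolds and Lipschitz domains with exact quadrature, and on random point clouds in dimension at most three. The orders for grids and clouds are sharp for ReLU networks (Theorem 3).

## 2 Related Work and Gap Positioning

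Table 1: Closest lines of work.

| Reference | Setting | Type of result |
|---|---|---|
| Kawada (2026) | FNOs, uniform grids | Additive upper bound |
| Lanthaler et al. (2024); Gao et al. (2025) | Neural operators | Layerwise mesh-error bounds |
| Levie et al. (2021); Levin et al. (2025) | Graph and any-dimensional models | Transferability bounds |
| Mis et al. (2026) | Functions represented as measures | Representation of discretization-stable maps |
| Subedi & Tewari (2026) | Zero-shot super-resolution | Impossibility and sufficient conditions |
| Kovachki et al. (2021) | Continuum FNOs | Universality without a norm budget |
| Goujon (2026); Murari et al. (2026) | Euclidean networks | Universality with a norm budget |
| **This work** | ReLU spectral networks, finite meshes | Exact norm budget and discrepancy |

The last two earlier works are closest to Theorem 1. When each mesh is a single point, our approximation statement reduces to universality of norm-constrained Euclidean networks, which is their subject. Goujon works with reachability between finite configurations, and Murari et al. approximate the absolute value through many small rotations. Our proof also uses reachability and small steps. The new difficulty is that weights are shared across nodes and meshes, and nodes communicate only through the retained modes.

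Couplings that are diagonal in orthonormal systems go back to Lancaster (1958). García Trillos & Slepčev (2016) compare functions on different meshes by transport without a spectral constraint. Doubly stochastic intertwiners also characterize colour refinement of graphs (Tinhofer, 1986). Our separation argument follows the pattern of Agler's interpolation theorem (Agler & McCarthy, 2002) and uses the criterion of Beurling & Deny (1958). The reweighting of scattered nodes follows Mhaskar et al. (2001).

## 3 Setup

**Meshes.** Fix a finite index set $\mathcal K\ni0$ with an involution $k\mapsto\bar k$ fixing $0$. A *mesh* is a standard Borel probability space $(X,w)$ with bounded orthonormal modes $(\phi_k^X)_{k\in\mathcal K}$ such that
$$\phi_0^X=1,\qquad \phi^X_{\bar k}=\overline{\phi_k^X}.$$
A *finite mesh* has finitely many nodes, all of positive weight. A *signal* is an element of $L^2(w;\mathbb R^c)$. We write
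$$\hat v(k)=\int v\,\overline{\phi_k}\,dw,\qquad P_kv=\hat v(k)\phi_k,\qquad P_\perp=I-\sum_kP_k.$$

For an FNO on $\mathbb T^d$ the modes are $e_k(x)=e^{2\pi ik\cdot x}$ with $|k|_\infty\le K$, and $\bar k=-k$. The torus is a mesh, as is each uniform grid with $N>2K$ nodes per side. Real eigenfunctions of a Laplacian have $\bar k=k$.

**Networks.** An affine layer is
$$\mathcal Lv=\sum_{k\in\mathcal K}A_kP_kv+A_\perp P_\perp v+\beta,\qquad \|\mathcal L\|:=\max_{k\in\mathcal K\cup\{\perp\}}\|A_k\|_2.$$
Here $A_{\bar k}=\overline{A_k}$, the matrix $A_\perp$ is real, and $\beta$ is a constant real vector. This is the usual FNO layer with pointwise matrix $A_\perp$ and spectral weights $A_k-A_\perp$. On any mesh not spanned by its modes, $\|\mathcal L\|$ is the operator norm of the linear part.

A network and its *norm product* are
$$G=\mathcal L_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal L_0,\qquad \Lambda(G)=\prod_t\|\mathcal L_t\|.$$
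We write $G_X$ for its action on $X$. The activation $\sigma$ acts coordinatewise and is always 1-Lipschitz. We call it a *rectifier* if $\sigma(\tau t)/\tau\to t_+$ as $\tau\to\infty$. ReLU, softplus and ELU are rectifiers. For $\Lambda>0$, the class $\mathcal G_\Lambda$ contains all networks with $\Lambda(G)\le\Lambda$, of any depth and widths and with arbitrary biases.

**Spectral couplings.** Let $\pi$ be a coupling of meshes $X,Y$, and put $T_\pi f(x)=\mathbb E_\pi[f(y)\mid x]$. We call $\pi$ *spectral* if $T_\pi P_k^Y=P_k^XT_\pi$ for all $k$. Equivalently, there are numbers $\lambda_k$ with
$$\mathbb E_\pi[\phi_k^Y(y)\mid x]=\lambda_k\phi_k^X(x),\qquad \mathbb E_\pi[\phi_k^X(x)\mid y]=\overline{\lambda_k}\,\phi_k^Y(y).\tag{1}$$
For signals $a$ on $X$ and $b$ on $Y$, define
$$\|a-b\|_\pi^2=\mathbb E_\pi|a(x)-b(y)|^2,\qquad D(a,b)=\inf_{\pi\text{ spectral}}\|a-b\|_\pi.$$
In this notation the first signal is evaluated at $x$ and the second at $y$, even when $X=Y$.

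Product couplings and identity couplings are spectral. Gluing two spectral couplings, conditionally independently over their common mesh, multiplies their operators and gives another spectral coupling. Hence $D$ is a pseudometric on the signals of all meshes. For finite meshes, $D^2$ is the value of a linear program.

## 4 Main Theorem

**Theorem 1** (Exact interpolation across meshes). *Let $a_i,u_i$ be signals on finite meshes $X_i$, $1\le i\le n$, with common input and output dimensions. Let $\Lambda^\star\in[0,\infty]$ be the infimum of all $\Lambda\ge0$ such that*
$$\|u_i-u_j\|_\pi\le\Lambda\|a_i-a_j\|_\pi\tag{2}$$
*for all $i,j$, including $i=j$, and all spectral couplings $\pi$ of $X_i,X_j$. Then, over ReLU networks,*
$$\inf\{\Lambda(G):\ G_{X_i}(a_i)=u_i\text{ for all }i\}=\Lambda^\star.$$

After squaring, (2) is linear in $\pi$. It can therefore be tested with one linear program per pair of examples.

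**Corollary 1** (Closure of the class). *Let $\sigma$ be a rectifier and $\mathcal S$ a compact set of signals on finitely many finite meshes. Let $F$ assign to each $a\in\mathcal S$ a signal on the same mesh. Then $F$ is a uniform limit of networks in $\mathcal G_\Lambda$ if and only if $\|Fa-Fb\|_\pi\le\Lambda\|a-b\|_\pi$ for all $a,b\in\mathcal S$ and all spectral $\pi$.*

**Corollary 2** (Universality with the exact constant). *Let $\sigma$ be a rectifier and let the cutoff $K$ be unrestricted. An operator $F:L^2(\mathbb T^d;\mathbb R^c)\to L^2(\mathbb T^d;\mathbb R^{c'})$ can be approximated uniformly on every compact set by FNOs in $\mathcal G_\Lambda$ if and only if it is $\Lambda$-Lipschitz and commutes with translations.*

**Theorem 2** (Mesh-transfer duality). *Let $\sigma$ be a rectifier and $X,Y$ finite meshes. For signals $a$ on $X$ and $b$ on $Y$,*
$$\sup_{G\in\mathcal G_1}\Big|\int G_Xa\,dw_X-\int G_Yb\,dw_Y\Big|=D(a,b).\tag{3}$$
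*For compactly supported laws $\mu,\nu$ of signals on $X,Y$,*
$$\sup_{G,G'\in\mathcal G_\Lambda}\Big|\mathbb E_\mu\|G_Xa-G'_Xa\|-\mathbb E_\nu\|G_Yb-G'_Yb\|\Big|=2\Lambda\,W_{1,D}(\mu,\nu),\tag{4}$$
*where $W_{1,D}$ is the Wasserstein-1 distance with ground cost $D$.*

The left side of (4) is the discrepancy of Mansour et al. (2009), here taken across two meshes. Discretization, aliasing and input shift enter it only through $W_{1,D}$.

For labelled data, let $\mu,\nu$ be laws of pairs $(a,u)$ on $X$ and $(b,v)$ on $Y$. Let $\mathcal W_\Lambda(\mu,\nu)$ be the optimal transport cost for
$$\min_{\pi\text{ spectral}}\big(\Lambda\|a-b\|_\pi+\|u-v\|_\pi\big).$$
Define $\mathcal E_\mu(G)=\mathbb E_\mu\,\ell(\|G_Xa-u\|)$, where $\ell$ is 1-Lipschitz with values in $[0,B]$, and define $\mathcal E_\nu$ likewise.

**Corollary 3** (Two-channel transfer bound). *Let $X,Y$ be finite meshes and $\sigma$ any 1-Lipschitz activation. Let $\hat G$ minimize the empirical risk over $\mathcal G\subseteq\mathcal G_\Lambda$, up to $\varepsilon_{\rm erm}$, on $n$ independent samples from $\mu$. Let $\mathfrak R_n$ be the expected Rademacher complexity of the loss class. With probability at least $1-\delta$,*
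$$\mathcal E_\nu(\hat G)-\inf_{\mathcal G}\mathcal E_\nu\le4\mathfrak R_n+B\sqrt{\frac{2\log(2/\delta)}n}+2\mathcal W_\Lambda(\mu,\nu)+\varepsilon_{\rm erm}.$$

No assumption on hidden states is used.

## 5 Proof Roadmap and Main Reduction

We first show that (2) is necessary. We then describe hidden states by their Gram operators. The changes a network can make to a Gram operator form a convex cone, and spectral couplings describe its dual. Finally, a change in this cone is carried out in many small steps.

**Lemma 1** (Coupling contraction). *For all meshes, all spectral $\pi$ and every 1-Lipschitz activation,*
$$\|G_Xa-G_Yb\|_\pi\le\Lambda(G)\|a-b\|_\pi.$$

*Proof.* For distinct $k,l\in\mathcal K\cup\{\perp\}$, we have $\langle P_kv,T_\pi P_lu\rangle=\langle P_kv,P_lT_\pi u\rangle=0$. Hence
$$\|v-u\|_\pi^2=\sum_{k\in\mathcal K\cup\{\perp\}}\|P_kv-P_ku\|_\pi^2.\tag{5}$$
An affine layer multiplies the $k$th difference by the constant matrix $A_k$, and its bias cancels. The activation does not increase $|v(x)-u(y)|$. Iterating proves the claim. ∎

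This proves the lower bound in Theorem 1. For the upper bound, rescale the labels so that (2) holds with $\Lambda=1$. It suffices to interpolate $\sqrt{1-t}\,u_i$ with norm product at most one, for every $t\in(0,1)$.

**States.** Let $Z$ be the disjoint union of the $X_i$, with one copy per example. Give $E=\mathbb R^Z$ the inner product $\sum_zw(z)f(z)g(z)$. The projections $P_k$ act on each copy separately, after complexification.

A *state* is a finite list $s=(f_1,\dots,f_c)$ of channels in $E$. The inputs form a state $a$ and the labels form a state $u$. The *Gram operator* of $s$ is
$$\Gamma(s)=\sum_l\langle\,\cdot\,,f_l\rangle f_l.$$
Write $s\to s'$ if a ReLU network with all layer norms at most one maps $s$ to $s'$. Four rules hold.

- **(R1)** The relation is transitive, since adjacent affine layers merge into one.
- **(R2)** If $s\to s'$ and $t>0$, then $ts\to ts'$. Multiply all biases by $t$.
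- **(R3)** If $s\to s'$ and $r\to r'$, then $(s,r)\to(s',r')$. Use block-diagonal weights. Depths can be matched because $f=(f+b)_+-b$ on the finite set $Z$ for large $b$.
- **(R4)** If $\Gamma(s')\preceq\Gamma(s)$, then $s\to s'$. The hypothesis says that $(\langle g,f_l\rangle)_l\mapsto(\langle g,f'_l\rangle)_l$, for $g\in E$, is a well-defined linear contraction. Extend it by zero on the orthogonal complement and apply it pointwise.

Call an operator $T$ on $E$ *admissible* if it is self-adjoint, has nonnegative entries, fixes the constant $1$, and commutes with every $P_k$.

**Lemma 2** (Pairwise decomposition). *Every admissible $T$ satisfies*
$$\operatorname{tr}[(I-T)\Gamma(u)]\le\operatorname{tr}[(I-T)\Gamma(a)].$$

*Proof.* Each block $T_{ij}:L^2(X_j)\to L^2(X_i)$ intertwines the $P_k$. Taking $k=0$ gives $T_{ij}1=c_{ij}1$, and self-adjointness gives $c_{ij}=c_{ji}\ge0$. If $c_{ij}=0$, the block vanishes. Otherwise $\pi_{ij}(x,y)=w(x)T(x,y)/c_{ij}$ is a spectral coupling. For a state $s$ with restrictions $s_i$ to $X_i$,
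$$\operatorname{tr}[(I-T)\Gamma(s)]=\tfrac12\sum_{z,z'}w(z)T(z,z')|s(z)-s(z')|^2=\tfrac12\sum_{i,j}c_{ij}\|s_i-s_j\|_{\pi_{ij}}^2.$$
Apply (2) to each term. ∎

Let $V\subseteq E$ consist of all scalar outputs of ReLU networks on $a$, with no norm constraint. It is a linear space containing $1$ and the channels of $a$. Networks map states with channels in $V$ to states with channels in $V$.

Let $\mathcal U$ be the group of operators
$$P_\perp+\sum_k\omega_kP_k,\qquad |\omega_k|=1,\quad\omega_{\bar k}=\overline{\omega_k}.$$
Each is a layer of norm one and an orthogonal operator on $E$. The complex span of $\mathcal U$ contains every $P_k$.

**Lemma 3** (Accessible signals). *The space $V$ consists of the functions constant on the cells of a partition of $Z$. The orthogonal projection $Q$ onto $V$ is admissible, and the channels of $u$ lie in $V$.*

*Proof.* Put two nodes in the same cell if no element of $V$ separates them. A generic $f\in V$ separates all cells. Every function constant on cells is then a linear combination of $1$ and functions $(f-b)_+$, so it lies in $V$.

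Thus $Q$ averages over cells. Since $V$ is invariant under the orthogonal group $\mathcal U$, the projection commutes with $\mathcal U$ and hence with each $P_k$. So $Q$ is admissible. Lemma 2 gives $\|(I-Q)u\|^2\le\|(I-Q)a\|^2=0$. ∎

From now on all channels lie in $V$, and Gram operators act on $V$. By (R2) and (R3),
$$\mathcal C=\{\Gamma(s')-\Gamma(s):\ s\to s'\}$$
is a convex cone. The state $s$ in this definition need not satisfy $a\to s$.

**Lemma 4** (Separation). *The operator $\Gamma(u)-\Gamma(a)$ lies in the closure of $\mathcal C$.*

*Proof.* Otherwise there is a self-adjoint $H$ on $V$ with
$$\operatorname{tr}(H\Xi)\le0\quad(\Xi\in\mathcal C),\qquad \operatorname{tr}H\Gamma(u)>\operatorname{tr}H\Gamma(a).\tag{6}$$
Put $q(f)=\langle Hf,f\rangle$, so that $f\to f'$ implies $q(f')\le q(f)$.

From $f\to0$ we get $H\succeq0$. From $0\to1$ we get $q(1)\le0$, so $H1=0$. For $U\in\mathcal U$, both $f\to Uf$ and $Uf\to f$ hold. Hence $q(Uf)=q(f)$, and $H$ commutes with $U$.

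Let $f,g$ be indicators of distinct cells. Since $(f-\epsilon g)_+=f$ for $\epsilon>0$,
$$q(f)\le q(f)-2\epsilon\langle Hf,g\rangle+\epsilon^2q(g).$$
Letting $\epsilon\downarrow0$ gives $\langle Hf,g\rangle\le0$.

For small $\tau>0$, the operator $I-\tau H$ therefore maps each cell indicator to a nonnegative function. Thus $T=(I-\tau H)Q$ is admissible. On $V$ we have $I-T=\tau H$, so Lemma 2 contradicts (6). ∎

Call a Gram operator *reachable* if it equals $\Gamma(s)$ for some $s$ with $a\to s$.

**Lemma 5** (Small steps). *If $\Gamma\succ0$ is reachable, $\Xi\in\mathcal C$ and $\Gamma+\Xi\succ0$, then $\Gamma+\Xi$ is reachable.*

*Proof.* Write $\Xi=\Gamma(s')-\Gamma(s)$ with $s\to s'$. The segment from $\Gamma$ to $\Gamma+\Xi$ is uniformly positive definite. For a large integer $p$,
$$\Gamma_j:=\Gamma+(j/p)\Xi\succeq\Gamma(s)/p\qquad(0\le j\le p).$$
Choose a state $r_j$ with $\Gamma(r_j)=\Gamma_j-\Gamma(s)/p$. If $\Gamma_j$ is reachable, the rules give
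$$a\to(r_j,s/\sqrt p)\to(r_j,s'/\sqrt p).$$
The last state has Gram operator $\Gamma_{j+1}$. The claim follows by induction. ∎

**Combination.** Some network outputs a basis $g$ of $V$. Normalizing its layers, using homogeneity of ReLU, gives $a\to\epsilon g$ for some $\epsilon>0$. Put $\Gamma_*=\Gamma(\epsilon g)\succ0$. Since
$$a\to(\sqrt{1-t}\,a,\sqrt t\,a)\to(\sqrt{1-t}\,a,\sqrt t\,\epsilon g),$$
the operator $\Gamma=(1-t)\Gamma(a)+t\Gamma_*\succ0$ is reachable. By Lemma 4, choose $\Xi\in\mathcal C$ so close to $(1-t)(\Gamma(u)-\Gamma(a))$ that
$$\Gamma+\Xi\succeq(1-t)\Gamma(u)+\tfrac t2\Gamma_*.$$
Lemma 5 and (R4) give $a\to\sqrt{1-t}\,u$. This proves Theorem 1. ∎

The remaining statements of Section 4 are proved in Appendices A and D.

## 6 Mesh Diagnostics

We now compare a signal $a'$ on a finite mesh $X$ with a signal $a$ on a continuum domain $\Omega$ of unit volume. Following Kawada (2026), we measure aliasing in the retained band:
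$$\mathcal A(a',a)=\sup_{G\in\mathcal G_1}\Big(\sum_{k\in\mathcal K}\big|\widehat{G_Xa'}(k)-\widehat{G_\Omega a}(k)\big|^2\Big)^{1/2}.$$

If a band $\mathcal B\supseteq\mathcal K$ of Laplace eigenfunctions remains orthonormal on $X$, write
$$f_X=\sum_{k\in\mathcal B}\hat f(k)\phi_k|_X.$$
On a uniform grid we take $\mathcal B=\{|k|_\infty<N/2\}$ and $h=1/N$.

On a point cloud in $\mathbb T^d$, the Fourier modes must first be orthonormalized. Put $\eta_k=\int e_k\,dw$. Let $\Sigma_{kl}=\eta_{k-l}-\eta_k\overline{\eta_l}$ for nonzero retained $k,l$, and set
$$\phi_k^X=\sum_{l\in\mathcal K\setminus\{0\}}(\Sigma^{-1/2})_{kl}(e_l-\eta_l)\qquad(k\ne0).\tag{7}$$

Let $a^\circ(x)=(\cos2\pi x_1,\sin2\pi x_1)$.

**Theorem 3** (Mesh error at unrestricted depth and width). *The upper bounds below hold for every 1-Lipschitz activation. The lower bounds hold for rectifiers.*

*(a) **Uniform grids.** If $1\le K<N/2$ and $a\in H^1(\mathbb T^d)$, every network satisfies*
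$$\|G_Xa_X-(G_\Omega a)_X\|\le2\Lambda(G)\,h\,\|\nabla a\|_{L^2}.$$
*Moreover, $2h\le\mathcal A(a^\circ_X,a^\circ)\le4\pi h$.*

*(b) **Other geometries.** Let $\Omega$ be a connected closed Riemannian manifold, or a bounded connected Lipschitz domain with Neumann conditions. Let $\mathcal B\supseteq\mathcal K$ index a real orthonormal eigenbasis for the eigenvalues at most $M^2$, where $M\ge2$. If these functions remain orthonormal on $X\subset\Omega$, then for $a\in H^1(\Omega)$,*
$$\|G_Xa_X-(G_\Omega a)_X\|\le C_\Omega\,\Lambda(G)\frac{\sqrt{\log M}}M\|\nabla a\|_{L^2}.$$

*(c) **Random clouds.** Fix $d\le3$, $K\ge1$ and $\delta\in(0,1)$. Let $X$ consist of $m$ independent uniform points in $\mathbb T^d$, with equal weights and modes (7). There are $c,C,m_0>0$, depending only on $d,K,\delta$, such that for $m\ge m_0$, with probability at least $1-\delta$,*
$$\mathcal A(a|_X,a)\le C\operatorname{Lip}(a)\,m^{-1/4}\ \text{ for every Lipschitz }a,\qquad \mathcal A(a^\circ|_X,a^\circ)\ge c\,m^{-1/4}.$$

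The constants in (a) and (b) do not deteriorate as the retained modes fill the band. In (c), the cloud integrates each fixed smooth function with error $O(m^{-1/2})$. Networks that are nonexpansive on every mesh can amplify this error to the order of its square root, and no further.

**Remark 1** (The transfer bound on uniform grids). Suppose the data in Corollary 3 are band projections of continuum laws $\mu_0,\nu_0$ with $\|\nabla a\|\le B_x$ and $\|\nabla u\|\le B_y$. Glue the two couplings of Appendix B over the torus. The triangle inequality and (10) give
$$\mathcal W_\Lambda(\mu,\nu)\le\max(1,\Lambda)\,W_1(\mu_0,\nu_0)+(\Lambda B_x+B_y)(h+h'),$$
where $W_1$ uses the cost $\|a-b\|_{L^2}+\|u-v\|_{L^2}$.

## 7 Limitations and Scope

The equalities concern classes of unrestricted depth and width, and we give no bound on the size of a nearly extremal network. They describe the worst case allowed by a norm budget, not a typical trained model. A fixed smooth network can converge faster than $h$ (Lanthaler et al., 2024).

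We do not claim the equalities for tanh or GELU. The upper bounds apply to tanh directly. They apply to any Lipschitz activation after multiplying $\Lambda(G)$ by $\operatorname{Lip}(\sigma)^L$.

Biases are constant in space, so positional features must be counted as input channels. The statistical term in Corollary 3 is standard.

**Open problems.** Natural next questions are the depth needed to approach (3), the corresponding duality for tanh, and whether the logarithm in Theorem 3(b) can be removed.

## Appendix: Remaining Derivations

### A. Approximation, duality and risk

*Proof of Corollary 1.* Necessity follows from Lemma 1. For sufficiency, the identity coupling shows that $F$ and all networks in $\mathcal G_\Lambda$ are $\Lambda$-Lipschitz on each mesh. It therefore suffices to approximate on a finite net of $\mathcal S$. By Theorem 1, a ReLU network in $\mathcal G_\Lambda$ interpolates $(1-\epsilon)F$ on that net.

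Replace ReLU by $\sigma(\tau\,\cdot)/\tau$ and let $\tau\to\infty$. The outputs on the net converge. Absorbing the factors $\tau$ and $1/\tau$ into adjacent layers gives a $\sigma$-network with the same norm product. ∎

*Proof of Theorem 2.* For every coupling, the difference of the means of two signals $v,u$ is at most $\|v-u\|_\pi$. So is the difference of their norms. Lemma 1 gives both upper bounds.

If a real function $f$ is 1-Lipschitz for $D$, then the map sending $a$ to the constant signal $\Lambda f(a)$ satisfies the condition of Corollary 1. Taking $f=D(\cdot,b)$ gives equality in (3).

For (4), apply Kantorovich–Rubinstein duality on the compact union of the supports. It provides a function $f$, 1-Lipschitz for $D$, with $\mathbb E_\mu f-\mathbb E_\nu f=W_{1,D}(\mu,\nu)$. Add a constant to make $f\ge0$. Let $G$ approximate $\Lambda f$ uniformly and take $G'=-G$. ∎

*Proof of Corollary 3.* By Lemma 1,
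$$\big|\|G_Xa-u\|-\|G_Yb-v\|\big|\le\Lambda\|a-b\|_\pi+\|u-v\|_\pi.$$
Hence $|\mathcal E_\mu(G)-\mathcal E_\nu(G)|\le\mathcal W_\Lambda$ for all $G\in\mathcal G$. Symmetrization and McDiarmid's inequality bound each one-sided uniform deviation of the empirical risk by $2\mathfrak R_n+B\sqrt{\log(2/\delta)/(2n)}$, with probability at least $1-\delta/2$. Apply these bounds to $\hat G$ and to an arbitrary comparator. ∎

### B. Band-limited couplings: Theorem 3(a) and (b)

Let $\xi_k$ be the eigenvalues of $-\Delta$ and $p_t$ the heat kernel. The self-coupling $p_t(x,y)\,dx\,dy$ is spectral, and
$$\frac1{2t}\iint|f(x)-f(y)|^2p_t(x,y)\,dx\,dy=\sum_k\frac{1-e^{-t\xi_k}}t|\hat f(k)|^2.$$
The right side increases to $\|\nabla f\|^2$ as $t\downarrow0$. Lemma 1 therefore gives
$$\|\nabla G_\Omega a\|\le\Lambda(G)\|\nabla a\|.\tag{8}$$

Suppose a coupling of $X$ and $\Omega$ satisfies (1) for all $k\in\mathcal B$, with real $\lambda_k$. Then
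$$\|f_X-f\|_\pi^2=\sum_{k\in\mathcal B}2(1-\lambda_k)|\hat f(k)|^2+\sum_{k\notin\mathcal B}|\hat f(k)|^2.\tag{9}$$
In each case we will obtain
$$\|f_X-f\|_\pi\le\epsilon\|\nabla f\|\qquad(f\in H^1).\tag{10}$$
Lemma 1, (8) and (10) then imply
$$\|G_Xa_X-(G_\Omega a)_X\|\le\|G_Xa_X-G_\Omega a\|_\pi+\|(G_\Omega a)_X-G_\Omega a\|_\pi\le2\epsilon\Lambda(G)\|\nabla a\|.$$

**Uniform grids.** The Fejér–Korovkin kernel of degree $r$ is an even nonnegative trigonometric polynomial with mean one and first Fourier coefficient $\cos(\pi/(r+2))$ (DeVore, 1972). Let $\rho_r$ be its $d$-fold tensor product. The inequality $1-\cos k\theta\le k^2(1-\cos\theta)$ and the bound $1-\cos2\pi z\ge8z^2$ for $|z|\le1/2$ give
$$0\le1-\hat\rho_r(k)\le\frac{\pi^2|k|^2}{2(r+2)^2},\qquad \int|z|^2\rho_r(z)\,dz\le C_d\,r^{-2}.\tag{11}$$

Take $r=\lfloor N/2\rfloor$ and $\pi=\rho_r(y-x)\,w(dx)\,dy$. For $k\in\mathcal B$, every alias $k+Nl$ with $l\ne0$ lies outside the spectrum of $\rho_r$. Thus $\pi$ is a coupling, and (1) holds on $\mathcal B$ with $\lambda_k=\hat\rho_r(k)$. By (11), the coefficient of $|\hat f(k)|^2$ in (9) is at most $4\pi^2h^2|k|^2$ for $k\in\mathcal B$. The same holds outside $\mathcal B$, where $|k|\ge N/2$. This proves (10) with $\epsilon=h$.

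Consequently $D(a_Y,a)\to0$ along uniform grids $Y$ of increasing size. Both sides of (3) are 1-Lipschitz for $D$ in the second signal, so (3) extends to the torus. The mode $k=0$ is the mean. Hence, for rectifiers and every finite mesh,
$$\mathcal A(a',a)\ge D(a',a)\qquad(a\in H^1(\mathbb T^d)).\tag{12}$$

Identify $a^\circ$ with $e_k$ for $k=(1,0,\dots,0)$. Under any spectral coupling with the grid, $\overline{\lambda_k}e_k(y)$ lies in the convex hull of the $N$th roots of unity for almost every $y$. So $|\lambda_k|\le\cos(\pi/N)$, and
$$\|a_X^\circ-a^\circ\|_\pi^2=2(1-\operatorname{Re}\lambda_k)\ge4\sin^2(\pi/2N)\ge4h^2.$$
With (12) and $\|\nabla a^\circ\|=2\pi$, this completes (a).

**Other geometries.** In both settings of (b), the heat kernel satisfies $0\le p_t\le C(1+t^{-d/2})$, where $d=\dim\Omega$ (Davies, 1989). Take $t=(2d+4)M^{-2}\log M$. By Cauchy–Schwarz,
$$\Big|\sum_{k\notin\mathcal B}e^{-t\xi_k}\phi_k(x)\phi_k(y)\Big|\le e^{-tM^2/2}\sup_zp_{t/2}(z,z)=:\gamma\le CM^{-2}.$$
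Therefore
$$\pi=\frac1{1+\gamma}\Big(\gamma+\sum_{k\in\mathcal B}e^{-t\xi_k}\phi_k(x)\phi_k(y)\Big)w(dx)\,dy$$
is nonnegative. By orthonormality it is a coupling satisfying (1), with $\lambda_0=1$ and $\lambda_k=e^{-t\xi_k}/(1+\gamma)$ otherwise. If $\xi_1$ is the first positive eigenvalue, then $1-\lambda_k\le(t+\gamma/\xi_1)\xi_k$. Now (9) gives (10) with $\epsilon=C\sqrt{\log M}/M$. ∎

### C. Random clouds: Theorem 3(c)

Below, $O(\cdot)$ and $o(\cdot)$ are understood in probability as $m\to\infty$, with $d,K$ fixed. Since $\mathbb E|\eta_k|^2=1/m$ for $k\ne0$, expanding (7) gives, uniformly on $X$,
$$\phi_k^X=e_k-\eta_k-\tfrac12\sum_{l\in\mathcal K\setminus\{0,k\}}\eta_{k-l}e_l+O(m^{-1}).\tag{13}$$

**Lower bound.** Take $k=(1,0,\dots,0)$. By (13), $|\phi_k^X|=1+g+O(m^{-1})$, where
$$g=-\operatorname{Re}\Big(\eta_ke_{-k}+\tfrac12\sum_{l\in\mathcal K\setminus\{0,k\}}\eta_{k-l}e_{l-k}\Big).$$
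This polynomial has Lebesgue mean zero. Its coefficient at $-k$ is $-\eta_k/2$ or $-3\eta_k/4$. Hence $\max g\ge\frac12\|g\|_{L^1}\ge|\eta_k|/4$.

The Lipschitz constant of $g$ is $O(m^{-1/2})$, and the fill distance of $X$ tends to zero. Thus
$$\max_X|\phi_k^X|\ge1+|\eta_k|/4-o(m^{-1/2}).$$
By the central limit theorem, $|\eta_k|\ge c_\delta m^{-1/2}$ with probability at least $1-\delta/4$ for large $m$.

For any spectral coupling, (1) forces $|\lambda_k|\max_X|\phi_k^X|\le1$. So, with probability at least $1-\delta/2$, every spectral coupling satisfies
$$\|\phi_k^X-e_k\|_\pi^2=2(1-\operatorname{Re}\lambda_k)\ge c\,m^{-1/2}.$$
Replacing $\phi_k^X$ by $e_k|_X$ changes the distance by $O(m^{-1/2})$. The lower bound follows from (12).

**Upper bound.** We split the weights into quadrature rules of increasing exactness, smooth each at its own scale, and correct the resulting kernel. Degrees are measured in each coordinate.

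*Step 1: exact reweightings.* Let $j_0$ be least with $2^{j_0}\ge2K$, and choose $J$ with $2^J\asymp m^{1/4}$. Partition the torus into cubes of side $\zeta=1/(20d\,2^J)$. Each has expected occupancy at least $cm^{1/4}$. By Chernoff's bound, with probability tending to one, every cube has weight at least half its volume.

For a trigonometric polynomial $f$ of degree at most $2^J$, Taylor's series and Bernstein's inequality in $L^1$ give
$$\int\sup_{|z|_\infty\le\zeta}|f(x+z)-f(x)|\,dx\le(e^{2\pi d2^J\zeta}-1)\|f\|_{L^1}\le\tfrac12\|f\|_{L^1}.$$
Bounding $|f|$ below by its minimum on each cube yields $\|f\|_{L^1}\le4\|f\|_{L^1(w)}$.

For $j_0\le j\le J$, put
$$g_j=\sum_{0<|k|_\infty\le2^j}\eta_ke_{-k},\qquad b_j=4\|g_j\|_\infty.$$
If $f$ has degree at most $2^j$, then
$$\Big|\int f\,dw-\int f\,dx\Big|=\Big|\int fg_j\,dx\Big|\le b_j\|f\|_{L^1(w)}.$$
Hahn–Banach gives a real function $q_j$ on $X$, with $|q_j|\le b_j$, such that $(1+q_j)w$ integrates all such $f$ exactly.

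Each $g_j(y)$ is an average of $m$ independent centered variables. Their variances and absolute values are at most $n_j=(2^{j+1}+1)^d$, and $n_j\le m$ for large $m$. Rosenthal's inequality gives $\mathbb E|g_j(y)|^{12}\le C(n_j/m)^6$. Cauchy–Schwarz on the coefficients of $g_j^6$ gives $\|g_j\|_\infty\le Cn_j^{1/12}\|g_j\|_{L^{12}}$. Since $d\le3$,
$$\mathbb Eb_j\le C\,2^{7j/4}m^{-1/2}.$$
Consequently $\sum_jb_j=o(1)$ and $\sum_j4^{-j}b_j=O(m^{-1/2})$. We may assume $\sum_jb_j\le1/4$.

*Step 2: a nearly spectral kernel.* For $j_0\le j<J$, set
$$\alpha_j=2(b_j+b_{j+1}),\qquad\theta_j=\alpha_j(1+q_J)+q_j-q_{j+1}.$$
Set $\alpha_J=1-\sum_{j<J}\alpha_j\ge0$ and $\theta_J=\alpha_J(1+q_J)$. Then
$$0\le\theta_j\le2\alpha_j,\qquad\sum_j\theta_j=1+q_{j_0}=1+O(m^{-1/2}),\qquad\sum_j4^{-j}\alpha_j=O(m^{-1/2}).$$
Moreover, $\int f\theta_j\,dw=\alpha_j\int f\,dx$ whenever $f$ has degree at most $2^j$.

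Let $T_0:L^2(\mathbb T^d)\to L^2(w)$ have the nonnegative kernel
$$\kappa_0(x,y)=\sum_j\theta_j(x)\rho_{2^{j-1}}(y-x).$$
For retained $k$, using $2^{j-1}+K\le2^j$,
$$T_0e_k=\sum_j\theta_j\hat\rho_{2^{j-1}}(k)e_k,\qquad T_0^*(e_k|_X)=\sum_j\alpha_j\hat\rho_{2^{j-1}}(k)e_k.$$
In particular $T_0^*1=1$, so $T_0^*$ is a contraction in the supremum norm. By (11) and (13), the residuals
$$r_k=T_0e_k-\phi_k^X,\qquad r_k'=T_0^*\phi_k^X-e_k$$
are uniformly $O(m^{-1/2})$. Also $\iint|x-y|^2\kappa_0\,dw\,dy=O(m^{-1/2})$.

*Step 3: correction.* Put $S=\sum_k\langle\,\cdot\,,e_k\rangle\phi_k^X$ and
$$T_1=S+P_\perp^XT_0P_\perp^\Omega.$$
This real operator intertwines every $P_k$, and both it and its adjoint fix $1$. With $R=\sum_k\langle\,\cdot\,,e_k\rangle r_k$ and $R'=\sum_k\langle\,\cdot\,,r_k'\rangle\phi_k^X$, expansion gives
$$T_1=T_0-P_\perp^XR-R'.$$
Hence its kernel $\kappa_1$ satisfies $\gamma:=\sup|\kappa_1-\kappa_0|=O(m^{-1/2})$. The measure
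$$\pi=\frac{\kappa_1+\gamma}{1+\gamma}\,w(dx)\,dy$$
is therefore a spectral coupling, with $\lambda_k=1/(1+\gamma)$ for $k\ne0$. Its density is at most $\kappa_0+2\gamma$. Thus, simultaneously for all Lipschitz $a$,
$$\|a|_X-a\|_\pi^2\le\operatorname{Lip}(a)^2\,O(m^{-1/2}).$$

Finally, $\|P_kv-P_ku\|_\pi^2\ge\lambda_k|\hat v(k)-\hat u(k)|^2$ whenever $0\le\lambda_k\le1$. By (5) and Lemma 1,
$$\mathcal A(a|_X,a)^2\le(1+\gamma)\|a|_X-a\|_\pi^2.$$
This proves the upper bound. ∎

### D. Continuum universality: Corollary 2

Every continuum FNO in $\mathcal G_\Lambda$ is $\Lambda$-Lipschitz and commutes with translations. Both properties pass to limits, which proves necessity.

For sufficiency, the common Lipschitz bound reduces the problem to finitely many trigonometric polynomials $a_i$. Take a uniform grid $X$ with $N$ odd and large enough that the $a_i$ lie in its band. Retain all modes, so that $K=(N-1)/2$.

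The map $f\mapsto f_X$ is an isometry from band-limited functions onto grid signals. For band-limited $f$, define $F^X(f_X)=(Ff)_X$. This map is $\Lambda$-Lipschitz and commutes with grid shifts.

An operator on the grid that commutes with every $P_k$ is a convolution. So every spectral self-coupling of $X$ is a mixture of shifts, and $F^X$ satisfies the condition of Corollary 1. Choose $G\in\mathcal G_\Lambda$ with
$$\|G_X(a_i)_X-(Fa_i)_X\|\le\epsilon\qquad\text{for all }i.$$

Difference quotients give $\|\nabla Fa_i\|\le\Lambda\|\nabla a_i\|$, and (8) gives the same bound for $G_\Omega a_i$. Each of these functions thus has out-of-band norm at most $\Lambda h\|\nabla a_i\|/\pi$. By Theorem 3(a),
$$\|G_\Omega a_i-Fa_i\|\le\epsilon+3\Lambda h\|\nabla a_i\|.$$
This estimate does not depend on the size of $G$. Letting $\epsilon\to0$ and $N\to\infty$ completes the proof. ∎

## References

- J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. AMS, 2002.
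- A. Beurling and J. Deny. Espaces de Dirichlet I. Le cas élémentaire. *Acta Math.* 99, 1958.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- R. A. DeVore. *The Approximation of Continuous Functions by Positive Linear Operators*. Springer, 1972.
- W. Gao, R. Xu, Y. Deng and Y. Liu. Discretization-invariance? On the discretization mismatch errors in neural operators. ICLR, 2025.
- N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220, 2016.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- S. Kawada. Four-term finite-sample OOD transfer bound for Fourier neural operators. 2026.
- N. Kovachki, S. Lanthaler and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR* 22, 2021.
- H. O. Lancaster. The structure of bivariate distributions. *Ann. Math. Statist.* 29, 1958.
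- S. Lanthaler, A. M. Stuart and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
- R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.
- E. Levin, Y. Ma, M. Díaz and S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599, 2025.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. COLT, 2009.
- H. N. Mhaskar, F. J. Narcowich and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.
- S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas and M. V. de Hoop. All roads lead to Markov kernel networks: a representation theorem for discretization-stable learning. arXiv:2611.10051, 2026.
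- D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
- G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing* 36, 1986.
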